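# A SHORT PROOF OF THE SENSITIVITY FORMULAS FOR A QUANTITY OF INTEREST IN PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Griesse and Vexler on the parametric derivatives of a quantity of interest. The setting is a smooth optimization problem in Hilbert space with an invertible linearized state equation and pointwise control bounds. Under a second order sufficient condition, the quantity of interest is directionally differentiable. One dual problem yields its gradient if strict complementarity holds. The same dual problem and the first order sensitivities yield its Hessian if the active sets are locally constant. Without control bounds, invertibility of the Hessian of the Lagrangian suffices. The proof rests on a $2\times2$ block computation which turns the optimality system, its linearization, and the dual problem into contractions in one norm. It uses no control-to-state map, no theory of generalized equations, and no weak convergence, and it does not need the original compactness assumption.

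**Key words.** quantity of interest, control constraints, directional differentiability, contraction principle

**AMS subject classifications.** 49K40, 90C31, 47H10

## 1. Introduction.

This paper is concerned with a functional, the quantity of interest, evaluated at the solution of a PDE-constrained optimization problem whose data depend on a parameter. Griesse and Vexler [7, Theorems 3.6, 3.18, and 3.21] gave conditions under which this functional has first and second order parametric derivatives, and they expressed both through a single dual problem. We prove these three statements anew, together with the underlying differentiability theorem [7, Theorem 3.12]. Our hypotheses are those of [7], except that the compactness condition [7, Assumption 3.10] is omitted.

The difficulty lies in the control constraints. Our main observation is that, under the second order sufficient condition, one fixed linear preconditioner makes the whole optimality system a contraction, jointly in state, control, and adjoint state. Neither the preconditioner nor the norm depends on the constraint set. Banach's fixed-point theorem therefore solves the perturbed, the linearized, and the dual problem alike, and its error estimate proves differentiability.

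We compare this with earlier work. The proof in [7] starts from strong regularity in the sense of Robinson [12], for which it refers to the literature. It extracts weak limits of difference quotients, passes to pointwise limits by compactness, and identifies these in five cases. Dontchev's implicit function theorem [6] then transfers the result to the nonlinear problem. Weak limits of difference quotients also underlie the general results of Christof and Wachsmuth [4] and the fixed-point theorem of Blomeyer and Christof [3].

The closest work, and the simplest earlier argument we know, is due to Wachsmuth [13, Theorems 4 and 12]. He solves strongly monotone generalized equations by contraction and shows that a solution of the linearized equation leads to a residual of order $o(t)$. We take this residual idea from him. It needs no compactness, so we do not claim the removal of that assumption as new.

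The optimality system, however, is a saddle point problem and is not strongly monotone. To bring it into the setting of [13], one eliminates the state and the adjoint state by the implicit function theorem and verifies that the reduced gradient is locally strongly monotone. Afterwards one recovers the eliminated sensitivities and the solvability of the dual problem. Within [13], the linearized problem is treated through Minty's theorem and polyhedricity. Here the linear Lemma 2.2 and the pointwise Lemma 3.3 replace all of these steps.

The individual devices are classical. The contraction method for variational inequalities goes back to Lions and Stampacchia [10], and Lemma 3.3 is an elementary instance of results of Mignot [11] and Haraux [9]. Our preconditioner comes from the block factorization used in reduced space methods [2], and the resulting iteration is related to one-shot methods [8]. The auxiliary functional in Lemma 3.1 is borrowed from goal-oriented error estimation; see Becker and Vexler [1], who also treat the gradient in the absence of control constraints.

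**Problem setting.** Let $\mathcal V$ be a real Hilbert space, $\mathcal P$ a normed space, and $\mathcal Q=L^2(\omega)$, which includes $\mathcal Q=\mathbb R^n$. We identify $\mathcal Q$ with its dual. The state $u\in\mathcal V$, the control $q\in\mathcal Q$, and the parameter $p\in\mathcal P$ are coupled by

$$a(u,q,p)(\phi)=f(\phi)\quad\forall\phi\in\mathcal V,\tag{1.1}$$

where $a(u,q,p)$ and $f$ belong to $\mathcal V'$. Given $\alpha>0$ and $\bar q,b_-,b_+\in\mathcal Q$ with $b_-\le b_+$, the problem is

$$\text{minimize }J(u,p)+\frac\alpha2\|q-\bar q\|_{\mathcal Q}^2\quad\text{subject to (1.1) and }q\in\mathcal Q_{ad}.\tag{1.2}$$

Here $\mathcal Q_{ad}=\{q\in\mathcal Q: b_-\le q\le b_+\text{ a.e.}\}$, or $\mathcal Q_{ad}=\mathcal Q$ if there are no control constraints. For a quantity of interest $I:\mathcal V\times\mathcal Q\times\mathcal P\to\mathbb R$ we study

$$i(p)=I(U(p),Q(p),p).\tag{1.3}$$

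As in [7], $X(p)=(U(p),Q(p),Z(p))$ is the local branch of solutions of the optimality system through a reference solution. Its existence is part of what we prove.

Section 2 puts the optimality system into fixed-point form. Section 3 proves the sensitivity results, first without and then with control constraints. Section 4 illustrates the hypotheses by an example.

## 2. Fixed-point form of the optimality system.

Write $x=(u,q,z)\in\mathcal X=\mathcal V\times\mathcal Q\times\mathcal V$ and

$$\mathcal L(x,p)=J(u,p)+\frac\alpha2\|q-\bar q\|_{\mathcal Q}^2+f(z)-a(u,q,p)(z).\tag{2.1}$$

For a nonempty closed convex set $K\subset\mathcal Q$ with metric projection $\operatorname{proj}_K$, put

$$\mathcal X_K=\mathcal V\times K\times\mathcal V,\qquad \Pi_K(u,q,z)=(u,\operatorname{proj}_Kq,z).$$

The first order optimality system of (1.2) is

$$x\in\mathcal X_{\mathcal Q_{ad}},\qquad\mathcal L'_x(x,p)(\varphi-x)\ge0\quad\forall\varphi\in\mathcal X_{\mathcal Q_{ad}}.\tag{2.2}$$

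At a solution, $\mathcal L'_u$ and $\mathcal L'_z$ vanish, and the multiplier $\mu=-\mathcal L'_q(x,p)\in\mathcal Q$ satisfies

$$q=\operatorname{proj}_{\mathcal Q_{ad}}(q+s\mu)\quad\text{for every }s>0.\tag{2.3}$$

This projection acts pointwise, so $\mu=0$ a.e. where $b_-<q<b_+$.

The following hypotheses are in force from now on; they are [7, Assumptions 2.1 and 3.2].

**ASSUMPTION 2.1.** *The maps $a$ (with values in $\mathcal V'$) and $J$ are of class $C^3$, and $I$ is of class $C^2$. The point $x_0=(u_0,q_0,z_0)$ solves (2.2) for $p=p_0$, with multiplier $\mu_0$. The operator $A=a'_u(u_0,q_0,p_0):\mathcal V\to\mathcal V'$ is bijective.*

Derivatives written without a base point are taken at $(x_0,p_0)$. We regard $B_0=\mathcal L''_{xx}$ both as a symmetric bilinear form and as an operator $\mathcal X\to\mathcal X'$. The *second order sufficient condition* of [7] requires some $\rho>0$ such that

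$$B_0(e,e)\ge\rho\big(\|\delta u\|_{\mathcal V}^2+\|\delta q\|_{\mathcal Q}^2\big)\quad\text{for all }e=(\delta u,\delta q,0)\text{ with }A\,\delta u+a'_q\,\delta q=0.\tag{SSC}$$

We call such vectors $e$ *tangent*. The tangent equation says precisely that $B_0(e,(0,0,\delta z))=0$ for all $\delta z$. Since $\mathcal L''_{zz}=0$, adding a $z$-component to a tangent vector does not change $B_0(e,e)$.

**LEMMA 2.2 (preconditioner).** *Let (SSC) hold. There are a bounded linear operator $N:\mathcal X'\to\mathcal X$, an equivalent norm $\|\cdot\|_\theta$ on $\mathcal X$, and a number $s>0$ such that, for every nonempty closed convex $K\subset\mathcal Q$:*

(a) *$\|\mathrm{id}-NB_0\|_\theta<1$, and $\Pi_K$ is nonexpansive in $\|\cdot\|_\theta$.*

(b) *For $x\in\mathcal X$ and $\ell=(\ell_u,\ell_q,\ell_z)\in\mathcal X'$,*

$$x=\Pi_K(x-N\ell)\iff x\in\mathcal X_K\ \text{ and }\ \ell(\varphi-x)\ge0\quad\forall\varphi\in\mathcal X_K,$$

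*and in that case $N\ell=(0,s\ell_q,0)$.*

*Proof.* Group the unconstrained variables as $\xi=(u,z)$. In the ordering $(\xi,q)$,

$$B_0=\begin{pmatrix}C&D\\D^*&\mathcal L''_{qq}\end{pmatrix},\qquad C=\begin{pmatrix}\mathcal L''_{uu}&-A^*\\-A&0\end{pmatrix}.$$

The operator $C$ is boundedly invertible because $A$ is. The Schur complement $H=\mathcal L''_{qq}-D^*C^{-1}D$ is self-adjoint on $\mathcal Q$.

For $h\in\mathcal Q$, the vector $x=(-C^{-1}Dh,h)$ satisfies $B_0x=(0,Hh)$. The $z$-row of this identity is the tangent equation. Hence (SSC) gives

$$(Hh,h)=B_0(x,x)\ge\rho\|h\|_{\mathcal Q}^2,$$

and so $\|\mathrm{id}-sH\|\le1-s\rho$ for $s=1/(\|H\|+\rho)$. Define $N$ by the first formula below; multiplication gives the second:

$$N=\begin{pmatrix}C^{-1}&0\\-sD^*C^{-1}&s\,\mathrm{id}\end{pmatrix},\qquad\mathrm{id}-NB_0=\begin{pmatrix}0&-C^{-1}D\\0&\mathrm{id}-sH\end{pmatrix}.$$

Choose $\theta>0$ with $\theta\|C^{-1}D\|<s\rho$, and set $\|x\|_\theta=\theta\|\xi\|_{\mathcal V\times\mathcal V}+\|q\|_{\mathcal Q}$. Then

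$$\|\mathrm{id}-NB_0\|_\theta\le\theta\|C^{-1}D\|+1-s\rho<1.$$

The map $\Pi_K$ is nonexpansive because $\operatorname{proj}_K$ is. This proves (a).

Each side of (b) forces $\ell_u=\ell_z=0$, and then $N\ell$ has the stated form. What remains is the usual characterization of the projection: $q=\operatorname{proj}_K(q-s\ell_q)$ holds exactly when $q\in K$ and $(\ell_q,k-q)\ge0$ for all $k\in K$. ∎

**COROLLARY 2.3.** *Let (SSC) hold. For every nonempty closed convex $K\subset\mathcal Q$ and every $\ell\in\mathcal X'$, the problem*

$$\hat x\in\mathcal X_K,\qquad(B_0\hat x+\ell)(\varphi-\hat x)\ge0\quad\forall\varphi\in\mathcal X_K\tag{2.4}$$

*has exactly one solution. If $K$ is a subspace, then $B_0:\mathcal X_K\to\mathcal X_K'$ is boundedly invertible.*

*Proof.* By Lemma 2.2, problem (2.4) is equivalent to

$$\hat x=\Pi_K\big((\mathrm{id}-NB_0)\hat x-N\ell\big),\tag{2.5}$$

whose right-hand side is a contraction on $\mathcal X$. For a subspace $K$, (2.4) says that $B_0\hat x=-\ell$ on $\mathcal X_K$. The bounded operator $B_0:\mathcal X_K\to\mathcal X_K'$ is thus bijective, and its inverse is bounded. ∎

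## 3. Sensitivity analysis.

We first state the formulas to be proved. The main results are Theorem 3.2 for problems without control constraints and Theorem 3.5 for problems with them.

### 3.1. The formulas and the duality argument.

We regard $I$ as a function of $(x,p)$ that does not depend on $z$. Let $\mathcal W\subset\mathcal X$ be a closed subspace such that $B_0:\mathcal W\to\mathcal W'$ is boundedly invertible. It will consist of the directions that vanish on the active set. The *sensitivity* $\delta x\in\mathcal W$ for a direction $\delta p\in\mathcal P$ and the *dual solution* $w\in\mathcal W$ are defined by

$$B_0(\delta x,\varphi)=-\mathcal L''_{xp}(\varphi,\delta p)\quad\forall\varphi\in\mathcal W,\tag{3.1}$$

$$B_0(\varphi,w)=-I'_x(\varphi)\quad\forall\varphi\in\mathcal W.\tag{3.2}$$

Note that $w$ does not depend on $\delta p$. For two directions and their sensitivities, put $d=(\delta x,\delta p)$ and $\widehat d=(\widehat{\delta x},\widehat{\delta p})$. The formulas are

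$$i'(p_0)(\delta p)=I'_p(\delta p)+\mathcal L''_{xp}(w,\delta p),\tag{3.3}$$

$$i''(p_0)(\delta p,\widehat{\delta p})=I''(d,\widehat d)+\mathcal L'''\big((w,0),d,\widehat d\big),\tag{3.4}$$

where derivatives without subscripts refer to the pair $(x,p)$. Remark 3.6 matches them with the componentwise formulas of [7].

We use the classical implicit function theorem [5, section 7.13]. It states that if $\Phi:E\times\mathcal P\to\widetilde E$ is $C^2$, with $E,\widetilde E$ Banach spaces, and its partial derivative in the first variable is boundedly invertible at a zero, then the nearby zeros form the graph of a $C^2$ function of $p$.

**LEMMA 3.1.** *Let $\mathcal W$ be as above, and suppose that $\mathcal L'_x(x_0,p_0)$ vanishes on $\mathcal W$. For $p$ near $p_0$, the system*

$$x\in x_0+\mathcal W,\qquad\mathcal L'_x(x,p)(\varphi)=0\quad\forall\varphi\in\mathcal W\tag{3.5}$$

*has a unique solution $X_{\mathcal W}(p)$ near $x_0$. The map $X_{\mathcal W}$ is $C^2$, with $X_{\mathcal W}'(p_0)\delta p=\delta x$. The function $p\mapsto I(X_{\mathcal W}(p),p)$ is $C^2$, and its derivatives at $p_0$ are the right-hand sides of (3.3) and (3.4).*

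*Proof.* The claims about $X_{\mathcal W}$ follow from the implicit function theorem applied to

$$\mathcal W\times\mathcal P\ni(e,p)\mapsto\mathcal L'_x(x_0+e,p)|_{\mathcal W}\in\mathcal W'.$$

Keeping $w$ fixed, define the $C^2$ functional

$$\mathcal M(x,p)=I(x,p)+\mathcal L'_x(x,p)(w).$$

By (3.5), $I(X_{\mathcal W}(p),p)=\mathcal M(X_{\mathcal W}(p),p)$. The first two derivatives of this function at $p_0$ are

$$\mathcal M'_p(\delta p)+\mathcal M'_x(\delta x)\qquad\text{and}\qquad\mathcal M''(d,\widehat d)+\mathcal M'_x\big(X_{\mathcal W}''(p_0)(\delta p,\widehat{\delta p})\big).$$

The derivatives of $X_{\mathcal W}$ take values in $\mathcal W$, where $\mathcal M'_x$ vanishes by (3.2). The remaining terms are (3.3) and (3.4). ∎

### 3.2. Problems without control constraints.

The first result is [7, Theorem 3.6]. It does not require (SSC).

**THEOREM 3.2.** *Let Assumption 2.1 hold with $\mathcal Q_{ad}=\mathcal Q$, and let $B_0$ be boundedly invertible. For $p$ near $p_0$, system (2.2) has a unique solution $X(p)$ near $x_0$. The function $i$ is $C^2$ near $p_0$, and (3.3) and (3.4) hold with $\mathcal W=\mathcal X$.*

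*Proof.* For $\mathcal W=\mathcal X$ the systems (2.2) and (3.5) coincide, so Lemma 3.1 applies. ∎

### 3.3. Problems with control constraints.

The *active sets* of a control $q$ are $\{q=b_-\}$ and $\{q=b_+\}$. All subsets of $\omega$ are understood up to null sets. Let $\mathcal I=\{b_-<q_0<b_+\}$, and view $L^2(\mathcal I)$ as the subspace of controls that vanish outside $\mathcal I$. The critical cone is

$$\widehat{\mathcal Q}_{ad}=\{h\in\mathcal Q:\ h=0\text{ where }\mu_0\ne0,\ \ h\ge0\text{ where }q_0=b_-,\ \ h\le0\text{ where }q_0=b_+\}.$$

*Strict complementarity* means that $\mu_0\neq0$ a.e. outside $\mathcal I$. It implies $\widehat{\mathcal Q}_{ad}=L^2(\mathcal I)$.

**LEMMA 3.3.** *For $s>0$ and $h\in\mathcal Q$,*

$$\operatorname{proj}_{\mathcal Q_{ad}}(q_0+s\mu_0+th)=q_0+t\operatorname{proj}_{\widehat{\mathcal Q}_{ad}}h+o(t)\quad\text{in }\mathcal Q\text{ as }t\downarrow0.$$

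*Proof.* Both projections act pointwise. Put $h_t=(\operatorname{proj}_{\mathcal Q_{ad}}(q_0+s\mu_0+th)-q_0)/t$. By (2.3), $|h_t|\le|h|$ a.e.

At a point with $\mu_0\ne0$, the number $q_0+s\mu_0$ differs from its projection $q_0$. It therefore lies outside the closed interval $[b_-,b_+]$, and $h_t=0$ for small $t$.

At a point with $\mu_0=0$, the number $h_t$ is the projection of $h$ onto $[(b_--q_0)/t,\,(b_+-q_0)/t]$. Each endpoint is zero if its bound is attained by $q_0$, and otherwise tends to $-\infty$ or $+\infty$, respectively.

Thus $h_t\to\operatorname{proj}_{\widehat{\mathcal Q}_{ad}}h$ a.e., and dominated convergence gives convergence in $\mathcal Q$. ∎

**THEOREM 3.4.** *Let Assumption 2.1 and (SSC) hold. For $p$ near $p_0$, system (2.2) has a unique solution $X(p)$ near $x_0$. The map $X$ is Lipschitz continuous near $p_0$ and directionally differentiable at $p_0$. Its derivative in the direction $\delta p$ is the solution $\hat x$ of (2.4) with $K=\widehat{\mathcal Q}_{ad}$ and $\ell=\mathcal L''_{xp}(\cdot,\delta p)$.*

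*Proof.* Put $F=\mathcal L'_x$ and

$$G(x,p)=x-NF(x,p),\qquad T=\Pi_{\mathcal Q_{ad}}\circ G.$$

By Lemma 2.2(b), the solutions of (2.2) are the fixed points of $T(\cdot,p)$, and $G(x_0,p_0)=x_0+(0,s\mu_0,0)$.

*Step 1: Existence.* The map $G$ is $C^1$, and $G'_x(x_0,p_0)=\mathrm{id}-NB_0$. Lemma 2.2(a) and the mean value inequality give $\kappa<1$ and $c>0$ such that

$$\|T(x,p)-T(\tilde x,\tilde p)\|_\theta\le\kappa\|x-\tilde x\|_\theta+c\|p-\tilde p\|_{\mathcal P}$$

for $x,\tilde x$ in a closed $\|\cdot\|_\theta$-ball $\mathcal B$ about $x_0$ and $p,\tilde p$ near $p_0$. Since $T(x_0,p_0)=x_0$, the contraction $T(\cdot,p)$ maps $\mathcal B$ into itself once $p$ is close enough to $p_0$. It has a unique fixed point $X(p)\in\mathcal B$, and the triangle inequality gives

$$\|x-X(p)\|_\theta\le\frac1{1-\kappa}\,\|x-T(x,p)\|_\theta\quad\forall x\in\mathcal B.\tag{3.6}$$

Taking $x=X(\tilde p)$ shows that $X$ is Lipschitz with constant $c/(1-\kappa)$.

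*Step 2: Differentiability.* Let $\hat x$ be given by Corollary 2.3 for $K=\widehat{\mathcal Q}_{ad}$ and $\ell=F'_p\,\delta p$. Equation (2.5) reads

$$\hat x=\Pi_{\widehat{\mathcal Q}_{ad}}(g),\qquad g=G'(x_0,p_0)(\hat x,\delta p).$$

We expand $G$, use that $\Pi_{\mathcal Q_{ad}}$ is nonexpansive, and apply Lemma 3.3:

$$T(x_0+t\hat x,\,p_0+t\,\delta p)=\Pi_{\mathcal Q_{ad}}\big(x_0+(0,s\mu_0,0)+tg\big)+o(t)=x_0+t\hat x+o(t).$$

Now (3.6) with $x=x_0+t\hat x$ yields $X(p_0+t\,\delta p)=x_0+t\hat x+o(t)$ as $t\downarrow0$. ∎

We can now prove [7, Theorems 3.18 and 3.21].

**THEOREM 3.5.** *Let Assumption 2.1 and (SSC) hold, and put $\mathcal W=\mathcal V\times L^2(\mathcal I)\times\mathcal V$. Then (3.1) and (3.2) are uniquely solvable, and the following statements hold.*

(a) *The function $i$ is directionally differentiable at $p_0$.*

(b) *Under strict complementarity, the directional derivative of $X$ at $p_0$ is given by (3.1), and that of $i$ by (3.3).*

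(c) *If the active sets of $Q(p)$ equal those of $q_0$ for all $p$ near $p_0$, then $X$ and $i$ are $C^2$ near $p_0$. Moreover, $X'(p_0)\delta p=\delta x$, and (3.3) and (3.4) hold.*

*Proof.* By Corollary 2.3 with $K=L^2(\mathcal I)$, the operator $B_0:\mathcal W\to\mathcal W'$ is boundedly invertible.

(a) Since $I$ is Fréchet differentiable, Theorem 3.4 gives $i'(p_0)(\delta p)=I'_x(\hat x)+I'_p(\delta p)$.

(b) Here $\widehat{\mathcal Q}_{ad}=L^2(\mathcal I)$, so (2.4) becomes (3.1) and $\hat x=\delta x$. Testing (3.2) with $\delta x$ and (3.1) with $w$, we obtain

$$I'_x(\delta x)=-B_0(\delta x,w)=\mathcal L''_{xp}(w,\delta p).$$

(c) For $p$ near $p_0$, we have $Q(p)=q_0$ outside $\mathcal I$, and the multiplier of $X(p)$ vanishes on $\mathcal I$ by (2.3). Hence $X(p)$ solves (3.5). Since $X$ is continuous, it agrees with $X_{\mathcal W}$ near $p_0$, and Lemma 3.1 gives the claim. ∎

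*Remark 3.6.*

(a) With $w=(v,r,y)$, problem (3.2) is the dual problem [7, (3.11)] or [7, (3.38)], respectively. The control row of the latter includes the condition $r=0$ outside $\mathcal I$. Formula (3.3) is then [7, (3.12)] or [7, (3.39)].

(b) The last term of (3.4) equals

$$\mathcal L'''_{xpp}(w,\delta p,\widehat{\delta p})+\mathcal L'''_{xpx}(w,\delta p,\widehat{\delta x})+\mathcal L'''_{xxx}(w,\delta x,\widehat{\delta x})+\mathcal L'''_{xxp}(w,\delta x,\widehat{\delta p}).$$

This is the sum of the three duality pairings in [7, (3.13)] and [7, (3.40)]. The restrictions to $\mathcal I$ that appear there have no effect, because $w$ and $\delta x$ lie in $\mathcal W$.

(c) The hypothesis of Theorem 3.5(c) is part of [7, Assumption 3.19]. Its conclusion implies the second order directional differentiability asserted in [7, Theorem 3.21].

The proof of the main results is complete. It has bypassed the linearized optimality system, which is the subject of [7, Theorem 3.12]. That theorem follows from the same argument.

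**COROLLARY 3.7.** *Let Assumption 2.1 and (SSC) hold. For $\varepsilon\in\mathcal X$, replace $\mathcal L'_x(x,p)$ in (2.2) by*

$$F(x,\varepsilon)=\mathcal L'_x(x_0,p_0)+B_0(x-x_0)+(\varepsilon,\cdot)_{\mathcal X}.$$

*The resulting system has a unique solution, which is directionally differentiable in $\varepsilon$ at $0$. Its derivative $\hat x=(\hat u,\hat q,\hat z)$ in the direction $\delta\varepsilon$ solves (2.4) with $K=\widehat{\mathcal Q}_{ad}$ and $\ell=(\delta\varepsilon,\cdot)_{\mathcal X}$. Moreover, $(\hat u,\hat q,0)$ is the unique minimizer of*

$$\tfrac12B_0(x,x)+\ell(x)\quad\text{over }x=(u,q,0)\text{ with }q\in\widehat{\mathcal Q}_{ad}\text{ and }Au+a'_q\,q=\ell_z.$$

*Proof.* Existence and uniqueness follow from Corollary 2.3 with $K=\mathcal Q_{ad}$. The proof of Theorem 3.4 uses only that $F$ is $C^1$, with value $\mathcal L'_x(x_0,p_0)$ and $x$-derivative $B_0$ at the reference point. It therefore applies with $\varepsilon$ as the parameter.

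The point $(\hat u,\hat q,0)$ is feasible by the $z$-row of (2.4). Any other feasible point differs from it by a tangent vector $e\ne0$. Its cost is larger by $(B_0\hat x+\ell)(e)+\frac12B_0(e,e)$, which is positive by (2.4) and (SSC). ∎

The sign of $\ell_z$ agrees with the optimality condition [7, (3.25)]. The quadratic program displayed in [7] carries the opposite sign, apparently a misprint.

## 4. An example.

The following problem produces the control that is used in [7] to motivate constant active sets. Take $\mathcal V=\mathcal Q=L^2(-1,1)$ with variable $\tau$, and let $\mathcal P=\mathbb R$ and $p_0=0$. We minimize

$$\tfrac12\|u-2(\tau+p)\|^2+\tfrac12\|q\|^2\quad\text{subject to }u-q=0,\quad0\le q\le2,$$

and choose $I=\int_{-1}^1q\,d\tau$. Assumption 2.1 and (SSC) hold. The compactness condition of [7] fails, since $a'_q=-\mathrm{id}$. For $|p|<1$,

$$Q(p)=\max\{0,\tau+p\},\qquad i(p)=\tfrac12(1+p)^2.$$

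We have $\mathcal I=(0,1)$ and $\mu_0=2\min\{0,\tau\}$, so strict complementarity holds. The dual solution is $v=r=y=-\frac12\chi_{\mathcal I}$, and (3.3) gives the correct value $i'(0)=-2\int_{-1}^1 v\,d\tau=1$.

The right-hand side of (3.4) is zero, because $I$ is linear and $\mathcal L$ is quadratic, whereas $i''(0)=1$. Thus strict complementarity cannot replace the hypothesis of Theorem 3.5(c), even when $i$ is smooth.

## 5. Conclusion.

Under Assumption 2.1 and (SSC), one block triangular preconditioner reduces the first order analysis to Banach's fixed-point theorem. The choice $K=\mathcal Q_{ad}$ gives the perturbed solution, $K=\widehat{\mathcal Q}_{ad}$ gives its directional derivative, and $K=L^2(\mathcal I)$ gives the dual solution. When the active sets are locally constant, the classical implicit function theorem applies, and both derivative formulas follow from the chain rule for a single auxiliary functional.
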